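# Fixed design regression from real and artificial data: Gaussian behavior of least squares over arbitrary sets of smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furer, Kohler and Krzyżak bounded the $L_2$ error of a least squares estimate which weights real and artificial data differently. They assumed sub-Gaussian errors and a bounded set of Lipschitz functions on $[0,1]$. We show that a sharper bound holds with three moments and without boundedness, and that their bound fails for every smaller number of moments. More generally, for an arbitrary set of $p$-smooth functions on $[0,1]^d$ and errors with $q\ge2$ moments, the Gaussian bound holds up to an additive term of order $n^{-\min\{qp/(2p+d),\,p/d,\,1\}}$, and this order is optimal. For convex sets and $q\le3$ we also couple the estimate with the one computed from Gaussian errors. Their squared distance is bounded by $\log^3n$ times the same term, plus a discretization error.

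*AMS classification:* Primary 62G08; secondary 62G20, 60F17.

*Key words and phrases:* Artificial data, fixed design regression, Gaussian coupling, heavy tails, $L_2$ error, rate of convergence.

## 1 Introduction

Suppose that a function $m:[0,1]^d\to\mathbb R$ is observed at deterministic points $x_1,\dots,x_n$ through
$$Y_i=m(x_i)+W_i,\qquad i=1,\dots,n, \tag{1}$$
where the errors $W_i$ are independent and centered. A least squares estimate picks the best fit to these data from a set $\mathcal F_n$ of functions. For Gaussian errors its accuracy is governed by the $L_2$ geometry of $\mathcal F_n$. For errors with few moments this is false in general, because the fit may follow a few large observations. We determine the size of this effect when the members of $\mathcal F_n$ are smooth and $\mathcal F_n$ is otherwise arbitrary.

### 1.1 Least squares with real and artificial data

Besides (1), let artificial data $(x_{n+j},\hat Y_{n+j})$, $j=1,\dots,N$, be available. Their responses are arbitrary and may depend on the errors. We identify functions with their vectors of values and write
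$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad \|f\|_n^2=\langle f,f\rangle_n,\qquad \|f\|_N^2=\frac1N\sum_{j=1}^Nf(x_{n+j})^2 .$$
For a weight $w\in[0,1]$ put $\|f\|_w^2=w\|f\|_n^2+(1-w)\|f\|_N^2$. Furer, Kohler and Krzyżak (2012) introduced the estimate
$$\bar m_n=\arg\min_{f\in\mathcal F_n}\left(w\|f-Y\|_n^2+(1-w)\|f-\hat Y\|_N^2\right). \tag{2}$$
Minimizers are always assumed to exist and to be measurable.

Three quantities enter the analysis. Two of them are the error of the artificial data and the approximation error,
$$\Delta=\|\hat Y-m\|_N,\qquad A_n=\inf_{f\in\mathcal F_n}\|f-m\|_w^2 .$$
The third is the local entropy integral
$$J(u_0,\delta)=\sup_{g\in\mathcal F_n}\int_{u_0}^{\sqrt\delta}\Big(\log\mathcal N_2\big(u,\{f-g:f\in\mathcal F_n,\ \|f-g\|_n^2\le\delta\}\big)\Big)^{1/2}du .$$
Here $\mathcal N_2(u,\mathcal G)$ is the least number of $\|\cdot\|_n$-balls of radius $u$, with arbitrary centers, that cover $\mathcal G$. The integral is zero if $u_0\ge\sqrt\delta$.

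Theorem 1 of Furer, Kohler and Krzyżak (2012) concerns $d=1$, a Lipschitz function $m$ and sub-Gaussian errors. The members of $\mathcal F_n$ and their Lipschitz constants are bounded by $\log n$, and the proof uses equidistant designs. The theorem states that, with probability tending to one,
$$\int_0^1|\bar m_n-m|^2dx\le c\left(w\bar\delta_n+A_n+(1-w)\Delta^2+\log^2n\left(\frac wn+\frac{1-w}N\right)\right), \tag{3}$$
provided that $\bar\delta_n\to0$, $n\bar\delta_n\to\infty$ and
$$\sqrt n\,\delta\ge c'J\big(\delta/(2^9\sigma_0),\delta\big)\qquad\text{for all }\delta\ge\bar\delta_n. \tag{4}$$
The constants $c'$ and $\sigma_0$ depend on the errors.

We keep the estimate (2) and prove three results.

- Theorem 1 is a finite sample bound for every dimension, smoothness and number $q\ge2$ of moments. It yields a sharper form of (3) under three moments.
- Theorem 2 treats convex $\mathcal F_n$. It replaces the entropy bound by the actual error under Gaussian noise, with leading constant one.
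- Theorem 3 shows that the remainder in Theorem 1 has the optimal order, and that (3) fails for $q<3$.

### 1.2 Discussion of related results

Regression with real and artificial data was developed further for smoothing splines by Furer and Kohler (2015) and for surrogate models by Kohler and Krzyżak (2017). Jain, Montanari and Sasoglu (2024) study how the risk depends on the weight. Cai and Pu (2024) and Zhou (2026) obtain minimax rates over Hölder balls with auxiliary data or an auxiliary predictor, using estimates other than (2).

Least squares with heavy-tailed errors has mostly been analyzed for random design. For entropy of order $u^{-\alpha}$, Han and Wellner (2019) obtain the Gaussian rate with essentially $1+2/\alpha$ moments. The closest work to ours is Kuchibhotla and Patra (2022), who exploit smoothness through local envelopes. For sets of Lipschitz functions on $[0,1]$ they need three moments under a bracketing condition, and $(6+\alpha)/(2+\alpha)$ moments under a supremum norm entropy condition. For $0<\alpha\le1$, Theorem 1 needs $6/(2+\alpha)$ moments and only the entropy in the single norm $\|\cdot\|_n$. Their results also cover nonsmooth classes and concern random design, so ours do not formally contain them. Estimates other than least squares can attain Gaussian rates under finite variance, see, e.g., Li and Neykov (2026).

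Theorem 2 is related to the strong approximations of Komlós, Major and Tusnády (1976) and Major (1976), and to the functional version of Grama and Nussbaum (2002) under exponential moments. With three moments, uniform approximation of the partial sums would give a remainder $o(n^{-2/3})$ for Lipschitz functions on $[0,1]$. We obtain $O(\log^3n/n)$.

Several of our tools are classical:

- symmetrization and Gaussian concentration (Ledoux and Talagrand (1991));
- chaining and peeling (van de Geer (2000));
- the maximal function proof of the dyadic Carleson embedding theorem;
- piecewise polynomial wavelets (Alpert (1993));
- Stein's method along an Ornstein–Uhlenbeck interpolation (Barbour (1990), Bonis (2020)).

The steps that we believe to be new are the random spreading of the errors in Lemma 2 and the scale-dependent interpolation in Lemma 4.

### 1.3 Outline

Section 2 states the results, and Section 3 applies them to the selection of the weight. The proofs are in Section 4, except for a coupling lemma which is proved in the Appendix.

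## 2 Main results

**Definition 1.** a) Let $p,L>0$ and $k=\lceil p\rceil-1$. A function on $[0,1]^d$ is *$(p,L)$-smooth* if it is $k$ times continuously differentiable and each of its partial derivatives of order $k$ is Hölder continuous with exponent $p-k$ and constant $L$.

b) A design of size $\nu^d$ is *regular* if it consists of one point from each of the $\nu^d$ closed cubes of side $1/\nu$, called *cells*, that tile $[0,1]^d$.

Throughout, both designs are regular, and $m$ and all members of $\mathcal F_n$ are $(p,L)$-smooth. No bound on their values is imposed. We assume $n,N\ge n_0$, where $n_0\ge3$ depends only on $p$ and $d$. For $p\le1$ every $N\ge1$ is allowed. The errors satisfy
$$\max_i\mathbf EW_i^2\le\sigma^2,\qquad \frac1n\sum_{i=1}^n\mathbf E|W_i|^q\le\sigma^q \tag{5}$$
for some $q\ge2$ and $\sigma>0$. Set
$$\theta=\min\left\{1,\frac{qd}{2p+d}\right\},\qquad \lambda_n=Ln^{-p/d},\qquad\lambda_N=LN^{-p/d},$$
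$$R_n=(w\sigma)^{2-\theta}\lambda_n^\theta+w\sigma\lambda_n+\frac{w^2\sigma^2}n,\qquad D_n=w\lambda_n^2+(1-w)\lambda_N^2 .$$

**Theorem 1.** *There is a constant $c_1=c_1(p,d)$, and for each $a>0$ a constant $c_2=c_2(p,d,a)$, with the following property. Let $\delta_n\ge0$ satisfy*
$$\sqrt n\,\delta\ge c_1w\sigma\,J\left(\frac{a\delta}{w\sigma},\delta\right)\qquad\text{for all }\delta>\delta_n \tag{6}$$
*(no condition if $w=0$), and put*
$$B_n=\delta_n+A_n+(1-w)^2\Delta^2+(1-w)\Delta\lambda_N+D_n .$$
*Then*
$$\mathbf E\left(\int_{[0,1]^d}|\bar m_n-m|^2dx-c_2B_n\right)_+\le c_2R_n. \tag{7}$$

**Remark 1.** a) In particular, the expected $L_2$ error is at most $c_2(\mathbf EB_n+R_n)$. The number of moments enters only through $R_n$, which does not depend on $\mathcal F_n$. For fixed $w>0$, $\sigma$ and $L$,
$$R_n\asymp n^{-\min\{qp/(2p+d),\ p/d,\ 1\}} .$$
This has the parametric order $1/n$ exactly when $p\ge d$ and $q\ge2+d/p$.

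b) Condition (6) corresponds to the noise level $w\sigma$, as one expects from the case of coinciding designs. If $\mathcal F_n$ lies in a vector space of dimension $K_n$, the covering numbers in $J$ are at most $(3\sqrt\delta/u)^{K_n}$. We may then take $\delta_n=cw^2\sigma^2K_n/n$, whereas (3) contains $wK_n/n$.

c) Entropy can be avoided. Taking $t=0$ in Lemma 2 and omitting Lemma 3 from the proof gives the bound in a) with $\delta_n$ replaced by
$$\sup_{g\in\mathcal F_n}\mathbf E\sup_{f\in\mathcal F_n}\left\{cw\sigma\langle G,f-g\rangle_n-\|f-g\|_n^2\right\},$$
where $G$ is standard normal in $\mathbb R^n$ and $c=c(p,d)$.

In the setting of (3) we get the following.

**Corollary 1.** *Let $d=1$, $x_i=i/n$ and $x_{n+j}=j/N$. Let $m$ be Lipschitz, let the members of $\mathcal F_n$ have Lipschitz constant at most $\log n$, and assume $\mathbf E|W_i|^3\le\sigma^3$ for all $i$. Suppose that (4) holds with $c'=c_1\sigma$ and some fixed $\sigma_0>0$. Then for every sequence $t_n\to\infty$, with probability tending to one,*
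$$\int_0^1|\bar m_n-m|^2dx\le c\left(w\bar\delta_n+A_n+(1-w)^2\Delta^2+w\frac{t_n\log n}n+(1-w)\frac{\log n}N\Big(\Delta+\frac{\log n}N\Big)\right).$$
*In particular (3) holds.*

**Proof.** Take $p=1$, $L=\log n$, $q=3$ and $a=\sigma/(2^9\sigma_0)$. Since $J$ is nondecreasing in its second argument, (4) at $\delta$ implies (6) at $w\delta$. Hence we may take $\delta_n=w\bar\delta_n$. We have $R_n\le cw\log n/n$, so Markov's inequality and (7) give the first assertion. For (3) take $t_n=\log n$ and use $\Delta\log n/N\le\Delta^2+\log^2n/N^2$. □

For convex sets the estimate itself is close to its Gaussian counterpart.

**Theorem 2.** *Let $2\le q\le3$ and $\kappa>0$, and assume $\mathbf E|W_i|^q\le\sigma^q$ and $\mathbf EW_i^2\ge\kappa^2\sigma^2$ for all $i$. On an extension of the probability space there are independent centered normal variables $\tilde W_1,\dots,\tilde W_n$ with $\mathbf E\tilde W_i^2=\mathbf EW_i^2$ such that the following holds for every convex $\mathcal F_n$. If $\tilde m_n$ is the estimate (2) with $W$ replaced by $\tilde W$ and with the same artificial data, then*
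$$\mathbf E\int_{[0,1]^d}|\bar m_n-\tilde m_n|^2dx\le c_3\left(R_n\log^3n+D_n\right), \tag{8}$$
*where $c_3=c_3(p,d,\kappa)$.*

**Remark 2.** By the triangle inequality, the ratio of the expected $L_2$ errors of $\bar m_n$ and $\tilde m_n$ tends to one whenever the latter is finite and of larger order than the right side of (8). For $p\ge d$, $q=2+d/p$, $N\ge n$ and fixed $L,\sigma,\kappa$, that right side is $O(\log^3n/n)$. Above this level the risk depends asymptotically on the errors only through their variances, for every convex set and every weight. We do not claim that the power of the logarithm is optimal.

The last result shows that Theorem 1 and Corollary 1 are sharp.

**Theorem 3.** *a) Let $M\ge1$. There is $c_4=c_4(p,d,q,M)>0$ with the following property. Let $w>0$, $N=n$, $x_{n+j}=x_j$, $m=0$ and $\hat Y=0$. Assume that $\lambda=\lambda_n/(w\sigma)$ satisfies $\lambda\le1$ and $n\lambda^\theta\ge1/c_4$. Then there are errors satisfying (5), a finite set $\mathcal F_n\ni0$ of $(p,L)$-smooth functions and a number $\delta_n\ge c_4(w\sigma)^{2-\theta}\lambda_n^\theta$ such that $\sqrt n\,\delta\ge Mw\sigma J(0,\delta)$ for all $\delta\ge\delta_n$, and*
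$$\mathbf P\left\{\int_{[0,1]^d}|\bar m_n-m|^2dx\ge M\delta_n\right\}\ge\frac12 .$$

*b) Let $d=p=L=w=1$, $x_i=i/n$, $m=0$ and $2\le q<3$. There are $\varepsilon>0$, a sequence of i.i.d. symmetric errors with finite $q$-th moment, and sets $\mathcal F_n\ni0$ of $2n+1$ functions with absolute values and Lipschitz constants at most one, such that*
$$\liminf_{n\to\infty}\mathbf P\left\{\int_0^1|\bar m_n-m|^2dx\ge n^{-1+\varepsilon}\right\}\ge\frac12 .$$

**Remark 3.** In a) the first term of $R_n$ dominates, and $B_n\le2\delta_n$ if $\lambda\le c_4$. Whatever constants $c_1,c_2$ are used, the choice $M\ge\max\{c_1,4c_2\}$ makes the left side of (7) at least a constant times $R_n$. So in this range the dependence of $R_n$ on $n$, $L$, $\sigma$ and $w$ is exact. The term $w^2\sigma^2/n$ is already needed for the set of constant functions. The errors in a) are not identically distributed.

In b), condition (4) holds for large $n$ with $\bar\delta_n=\log^2n/n$. Hence (3) fails for every $q<3$, even for i.i.d. errors.

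## 3 Application to the data-driven choice of the weight

A good weight depends on the unknown $\Delta$, and Furer, Kohler and Krzyżak (2012) suggest choosing it by validation on the real data. Since Theorem 1 allows arbitrary sets, it applies to the set of candidate estimates itself.

Let $d=p=1$, let $n\ge2n_0$ be even, and let $x_i=i/n$. Compute estimates $m^{(1)},\dots,m^{(M)}$ of the form (2), with any weights and any sets of $L$-Lipschitz functions, from the artificial data and the real data with odd index. Assume that the errors with even index are independent of these data. Let $\hat m_n$ be the candidate with the smallest sum of squared residuals on the real data with even index.

**Corollary 2.** *If $\mathbf E|W_i|^3\le\sigma^3$ for all $i$, then, with an absolute constant $c$,*
$$\mathbf E\int_0^1|\hat m_n-m|^2dx\le c\left(\mathbf E\min_{l\le M}\int_0^1|m^{(l)}-m|^2dx+\frac{\sigma^2\log(2M)+\sigma L}n+\frac{L^2}{n^2}\right).$$

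**Proof.** Condition on the data used for the candidates. The points with even index form a regular design of size $n/2$. Apply Theorem 1 to them with $w=1$, $q=3$, $a=1$ and the set of candidates. Since $J(u_0,\delta)\le\sqrt{\delta\log M}$, we may take $\delta_n=2c_1^2\sigma^2\log M/n$. Lemma 1 c) below bounds the approximation error. □

Thus the number of candidates enters only logarithmically, although the errors have just three moments.

## 4 Proofs

Put $\gamma=p/d$, and let $\|\cdot\|$ be the norm of $L_2([0,1]^d)$. A dot denotes the Euclidean inner product. Polynomials have degree at most $k$. Unless stated otherwise, $C$ and $c$ are positive constants which depend only on $p$ and $d$ and may change from line to line.

### 4.1 A deterministic lemma

We use the nested partitions of $[0,1]^d$ into dyadic cubes. For such a cube $Q$ let $I_Q=\{i\le n:x_i\in Q\}$, and call $b_Q=n\operatorname{vol}(Q)$ its *size*. The cube is *admissible* if $b_Q\ge n_0$. By Taylor's theorem, for each $(p,L)$-smooth $h$ there is a polynomial $P$ with
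$$\sup_Q|h-P|\le C\lambda_nb_Q^\gamma. \tag{9}$$

**Lemma 1.** *If $n_0$ is large enough, the following holds for all admissible $Q$.*

*a) We have $2^{-d}b_Q\le\#I_Q\le2^db_Q$, and every polynomial satisfies $\sup_QP^2\le Cb_Q^{-1}\sum_{i\in I_Q}P(x_i)^2$.*

*b) For each $i\in I_Q$ there is $v_{i,Q}\in\mathbb R^n$, supported in $I_Q$ and with entries bounded by $C/b_Q$, such that $|h(x_i)-v_{i,Q}\cdot h|\le C\lambda_nb_Q^\gamma$ for all $(p,L)$-smooth $h$.*

*c) Every $(p,L)$-smooth $h$ satisfies $\|h\|\le C(\|h\|_n+\lambda_n)$ and $\|h\|_n\le C(\|h\|+\lambda_n)$. The same holds with $N$ in place of $n$.*

**Proof.** a) Let $n=\nu^d$. A cube in $[0,1]^d$ of side $\rho\ge4/\nu$ contains at least $(\rho\nu-2)^d\ge(\rho\nu/2)^d$ cells in its interior. It meets at most $(\rho\nu+2)^d\le(2\rho\nu)^d$ cells. This gives the first claim.

On the unit cube $\sup|\nabla P|\le C\sup|P|$. By scaling, $|P|\ge\frac12\sup_Q|P|$ on a subcube of $Q$ whose side is a fixed fraction of that of $Q$. For large $n_0$ this subcube contains at least $cb_Q$ design points, which gives the second claim.

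b) Consider the orthogonal projection of $\mathbb R^{I_Q}$ onto the vectors of values of polynomials. By a) its diagonal entries, and hence all its entries, are bounded by $C/b_Q$. Its $i$-th row reproduces $P(x_i)$ and has bounded $\ell_1$ norm. Take this row and use (9).

c) On each of the smallest admissible cubes replace $h$ by the polynomial in (9), at a cost of $C\lambda_n$. For a polynomial, the mean square over the cube and the mean square over its design points are both comparable to the squared supremum. Now sum over the cubes. For $p\le1$ one may instead replace $h$ on each cell by its value at the design point, which works for every sample size. □

### 4.2 Comparison with Gaussian errors

In this subsection $G$ is standard normal in $\mathbb R^n$, and $\mathcal H\ni0$ is any set of $(p,L)$-smooth functions.

**Lemma 2.** *There is $K=K(p,d)\ge1$ such that, if (5) holds with $\sigma=1$ and $\lambda:=\lambda_n\le1$, then for all $t\ge0$*
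$$\mathbf E\Big(\sup_{h\in\mathcal H}\{\langle W,h\rangle_n-2\|h\|_n^2\}-t\Big)_+\le\mathbf E\Big(\sup_{h\in\mathcal H}\{K\langle G,h\rangle_n-\|h\|_n^2\}-t\Big)_++C\Big(\lambda^\theta+\frac1n\Big).$$

**Proof.** We spread each error over a random cube $Q_i\ni x_i$. After spreading, the large errors are absorbed by the quadratic term, and the others are dominated by Gaussian noise.

Let $\tau_i=\max\{1,|W_i|\}$ and $u_i=\lambda\tau_i^{2\gamma+1}$. Since $(2\gamma+1)\theta\le q$ and $q\ge2$,
$$\frac1n\sum_{i=1}^n\mathbf Eu_i^\theta\le2\lambda^\theta,\qquad \frac1{\gamma+1}\le\theta\le1. \tag{10}$$

*Step 1: indices with $u_i>1$.* Put $b_i^*=(\tau_i/\lambda)^{1/(\gamma+1)}\ge1$. Let $Q_i$ be the smallest admissible cube containing $x_i$ whose size is at least $\min\{b_i^*,n\}$. Then $b_{Q_i}\le Cb_i^*$. Moreover,
$$\lambda\tau_i(b_i^*)^\gamma=\tau_i^2/b_i^*=u_i^{1/(\gamma+1)}\le u_i^\theta .$$
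Hence
$$\lambda|W_i|b_{Q_i}^\gamma\le Cu_i^\theta,\qquad W_i^2/b_{Q_i}\le u_i^\theta+W_i^2/n. \tag{11}$$

*Step 2: indices with $u_i\le1$.* Call an admissible cube $Q\ni x_i$ *overloaded for $i$* if
$$\sum_{j\in I_Q}W_j^2\,\mathbf 1\{|W_j|\le|W_i|\}>4\,\#I_Q .$$
If $[0,1]^d$ is overloaded for $i$, set $Q_i=[0,1]^d$. Let $\mathcal I$ be the set of the remaining indices with $u_i\le1$. For $i\in\mathcal I$, let $Q_i$ be the smallest admissible cube containing $x_i$ such that no dyadic cube $Q\supseteq Q_i$ is overloaded for $i$. Then
$$\sum_{i\in\mathcal I:\ Q_i\subseteq Q}W_i^2\le4\,\#I_Q\qquad\text{for every admissible }Q, \tag{12}$$
because $Q$ is not overloaded for the index of the largest summand.

Condition on $W_i$. The variables $\tau_i^{-2}W_j^2\mathbf 1\{|W_j|\le|W_i|\}$, $j\ne i$, are independent, take values in $[0,1]$ and have means at most $\tau_i^{-2}$. The term with $j=i$ is at most one. Markov's inequality and $e^x\le1+2x$ on $[0,1]$ give
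$$\mathbf P\{Q\text{ is overloaded for }i\mid W_i\}\le\exp\big(1-2\,\#I_Q/\tau_i^2\big).$$
Unless $Q_i$ is a smallest admissible cube, either $Q_i$ or its child containing $x_i$ is overloaded for $i$. The sizes of the cubes containing $x_i$ form a geometric sequence, so
$$\mathbf E\{b_{Q_i}^\gamma\mid W_i\}\le C+C\sum_{Q\ni x_i}b_Q^\gamma e^{-cb_Q/\tau_i^2}\le C\tau_i^{2\gamma}.$$
On the event $u_i\le1$ we therefore have
$$\mathbf E\{\lambda|W_i|b_{Q_i}^\gamma\mid W_i\}\le Cu_i\le Cu_i^\theta. \tag{13}$$

*Step 3: decomposition.* The left side of the assertion is the expectation of a convex function of $W$. By symmetrization it does not decrease when $W$ is replaced by $(2\epsilon_iW_i)_i$, where the $\epsilon_i$ are independent random signs, independent of $W$. Put $v_i=v_{i,Q_i}$ and
$$\xi=2\sum_{i\in\mathcal I}\epsilon_iW_iv_i,\qquad\zeta=2\sum_{i\notin\mathcal I}\epsilon_iW_iv_i .$$
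By Lemma 1 b) and $\langle\zeta,h\rangle_n-\|h\|_n^2\le\|\zeta\|_n^2/4$, every $h\in\mathcal H$ satisfies
$$\frac2n\sum_i\epsilon_iW_ih(x_i)-2\|h\|_n^2\le\langle\xi,h\rangle_n-\|h\|_n^2+\frac{\|\zeta\|_n^2}4+\frac{C\lambda}n\sum_i|W_i|b_{Q_i}^\gamma .$$
By (10), (11) and (13), the last term has expectation at most $C\lambda^\theta$. An index $i\notin\mathcal I$ either satisfies (11) or has $b_{Q_i}=n$. Averaging over the signs first, we get
$$\mathbf E\|\zeta\|_n^2\le\frac Cn\,\mathbf E\sum_{i\notin\mathcal I}\frac{W_i^2}{b_{Q_i}}\le C\Big(\lambda^\theta+\frac1n\Big).$$
It remains to show $\mathbf E\Phi(\xi)\le\mathbf E\Phi(KG)$ for convex $\Phi\ge0$.

*Step 4: Gaussian domination.* Fix $W$ and $y\in\mathbb R^n$. For admissible $Q$ let $\bar y_Q$ be the mean of $|y_j|$ over $I_Q$, and let $y_j^*=\max_{Q\ni x_j}\bar y_Q$. Lemma 1 gives $|v_i\cdot y|\le C\bar y_{Q_i}$.

For $z>0$ the maximal cubes with $\bar y_Q>z$ are disjoint, and their index sets make up $\{j:y_j^*>z\}$. Applying (12) to each of them yields
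$$\sum_{i\in\mathcal I}W_i^2\,\mathbf 1\{\bar y_{Q_i}>z\}\le4\,\#\{j:y_j^*>z\}.$$
Integrate against $2z\,dz$ and use Doob's inequality $\sum_j(y_j^*)^2\le4\sum_jy_j^2$. This gives
$$\sum_{i\in\mathcal I}W_i^2(v_i\cdot y)^2\le C\sum_jy_j^2 .$$
Let $g_i=\epsilon_i|g_i|$ be independent standard normal variables, independent of $W$. Given $W$, the vector $\xi'=\sqrt{2\pi}\sum_{i\in\mathcal I}g_iW_iv_i$ is normal with covariance at most $K^2I$, for a constant $K(p,d)\ge1$. So $KG$ is distributed as $\xi'$ plus an independent centered normal vector. Also $\mathbf E\{\xi'\mid W,\epsilon\}=\xi$. Two applications of Jensen's inequality give $\mathbf E\Phi(\xi)\le\mathbf E\Phi(\xi')\le\mathbf E\Phi(KG)$. □

The Gaussian term is bounded by chaining. Smoothness permits an arbitrary constant in the lower limit of the integral.

**Lemma 3.** *Let $a>0$ and $\delta_0\ge0$, and assume that for all $\delta>\delta_0$*
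$$\sqrt n\,\delta\ge96K\int_{a\delta}^{\sqrt\delta}\big(\log\mathcal N_2(u,\mathcal H_\delta)\big)^{1/2}du,\qquad\mathcal H_\delta=\{h\in\mathcal H:\|h\|_n^2\le\delta\}.$$
*Then, with $C=C(p,d,a)$,*
$$\mathbf E\Big(\sup_{h\in\mathcal H}\{K\langle G,h\rangle_n-\|h\|_n^2\}-\delta_0\Big)_+\le C\Big(\lambda_n+\frac1n\Big).$$

**Proof.** Put $\eta=1/(32aK)$ and $b=\max\{n_0,\binom{k+d}d\eta^{-2}\}$. If $n<b$, it suffices to bound the supremum by $K^2\|G\|_n^2/4$.

Otherwise let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the piecewise polynomials on the dyadic cubes with size in $[b,2^db)$. Its rank is at most $\eta^2n$, so $\mathbf E\|\Pi G\|_n\le\eta$. By (9),
$$\langle G,h\rangle_n\le\langle\Pi G,h\rangle_n+C\lambda_n\|G\|_n .$$
Hence we may replace $G$ by $\Pi G$ at a cost of $C\lambda_n$.

Let $T(\delta)=K\sup_{h\in\mathcal H_\delta}\langle\Pi G,h\rangle_n$. Chain along covers with radii $2^{-j}\sqrt\delta$, stop at the first radius not exceeding $4a\delta$, and bound the rest by the Cauchy–Schwarz inequality. This gives the truncated Dudley bound
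$$\mathbf ET(\delta)\le4Ka\delta\,\mathbf E\|\Pi G\|_n+\frac{12K}{\sqrt n}\int_{a\delta}^{\sqrt\delta}\big(\log\mathcal N_2(u,\mathcal H_\delta)\big)^{1/2}du\le\frac\delta4$$
for $\delta>\delta_0$. As a function of $G$, the variable $T(\delta)$ is Lipschitz with constant $K\sqrt{\delta/n}$. By Gaussian concentration,
$$\mathbf E\big(T(\delta)-\delta/2\big)_+\le\int_{\delta/4}^\infty e^{-nz^2/(2K^2\delta)}dz\le\frac{4K^2}ne^{-n\delta/(32K^2)}.$$
Put $\delta_*=\delta_0+1/n$. Splitting $\mathcal H$ according to the dyadic range of $\|h\|_n^2$ gives
$$\Big(\sup_{h\in\mathcal H}\{K\langle\Pi G,h\rangle_n-\|h\|_n^2\}-\delta_*\Big)_+\le\sum_{j\ge0}\big(T(2^j\delta_*)-2^{j-1}\delta_*\big)_+ .$$
Since $n\delta_*\ge1$, the right side has expectation at most $C/n$. □

### 4.3 Coupling with Gaussian errors

**Lemma 4.** *Let $n\ge3$ and $2\le q\le3$. Let $V_1,\dots,V_n$ be independent with mean zero, variance one and $\mathbf E|V_i|^q\le M$. Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of $\mathbb R^n$, and let $b_1,\dots,b_n\in[1,n]$ satisfy*
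$$\sum_i|\varphi_{l,i}|\le M\sqrt{b_l}\quad\text{for all }l,\qquad\sum_lb_l\varphi_{l,i}^2\le M\log n\quad\text{for all }i .$$
*For any positive weights $\pi_l$ there is a coupling of $V$ with a standard normal vector $G$ such that*
$$\sum_l\pi_l\,\mathbf E|\varphi_l\cdot(V-G)|\le C(M)\log^2n\sum_l\pi_lb_l^{1-q/2}.$$

The proof is in the Appendix.

**Lemma 5.** *Let the errors be as in Theorem 2 with $\sigma=1$, and let $\lambda:=\lambda_n\le1$. There is a coupling of $W$ with a vector $\tilde W$ of independent centered normal variables with the same variances such that*
$$\mathbf E\sup_h\big\{\langle W-\tilde W,h\rangle_n-\|h\|_n^2\big\}\le C\Big(\lambda^\theta\log^3n+\frac1n\Big).$$
*The supremum is over all $(p,L)$-smooth $h$, and $C=C(p,d,\kappa)$.*

**Proof.** Constants may depend on $\kappa$. Let $\Sigma$ be the diagonal matrix of standard deviations, which lie in $[\kappa,1]$, and put $V=\Sigma^{-1}W$. Let $b_*=\lambda^{-2/(2\gamma+1)}$, and let $\bar b$ be the smallest admissible size which is at least $\min\{b_*,n\}$. Then $\bar b\le Cb_*$.

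*Step 1: the basis.* For each admissible size $b\le\bar b$, let $U_b$ be the space of vectors $\Sigma P$, where $P$ is piecewise polynomial on the cubes of size $b$. These spaces are nested. Choose an orthonormal basis of $U_{\bar b}$, whose members we call *top vectors*. For each $b$ also choose an orthonormal basis of the orthogonal complement of $U_b$ in the next finer space, or in $\mathbb R^n$ if $b$ is the smallest size. Call these *detail vectors*.

All choices can be made cube by cube. We obtain an orthonormal basis $(\varphi_l)$ of $\mathbb R^n$ in which each $\varphi_l$ is supported in one cube, of size $b_l$ say, and at most $C$ vectors belong to each cube. The entries of $\varphi_l$ are bounded by $Cb_l^{-1/2}$. This is trivial for the smallest size and follows from Lemma 1 a) otherwise. There are at most $C\log n$ sizes, so the hypotheses of Lemma 4 hold.

*Step 2: the coupling.* Take $\pi_l=\lambda b_l^{\gamma+1/2}/n$ for detail vectors, and $\log n$ times this value for top vectors. For $1\le b\le\bar b$ we have $\lambda b^{(2\gamma+1-q)/2}\le C\lambda^\theta$. Since at most $Cn/b$ vectors have size $b$, it follows that $\sum_l\pi_lb_l^{1-q/2}\le C\lambda^\theta\log n$.

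Let $G$ be given by Lemma 4, and put $\tilde W=\Sigma G$ and $\xi_l=\varphi_l\cdot(V-G)$. Then
$$\sum_l\pi_l\mathbf E|\xi_l|\le C\lambda^\theta\log^3n. \tag{14}$$
We have $\langle W-\tilde W,h\rangle_n=n^{-1}\sum_l\xi_l\,(\varphi_l\cdot\Sigma h)$. A detail vector is orthogonal to $\Sigma P$ for every polynomial $P$, so (9) gives $|\varphi_l\cdot\Sigma h|\le Cn\pi_l$. Also $\sum_l(\varphi_l\cdot\Sigma h)^2\le n\|h\|_n^2$. Therefore
$$\langle W-\tilde W,h\rangle_n-\|h\|_n^2\le C\sum_{\text{detail}}\pi_l|\xi_l|+\frac1{4n}\sum_{\text{top}}\xi_l^2 .$$
The first sum is controlled by (14).

*Step 3: the top vectors.* If $b_*>n$, there are at most $C$ top vectors, and $\mathbf E\xi_l^2\le4$ finishes the proof.

Otherwise $\bar b\ge b_*$, so $\pi_l\ge\log n/n$ for top vectors. Let $V_i'$ be the centered version of $V_i\mathbf 1\{|V_i|\le\bar b^{1/2}\}$. Write $\xi_l=\xi_l'+\xi_l''$ with $\xi_l'=\varphi_l\cdot(V'-G)$. Then $\mathbf E(\xi_l'')^2\le C\bar b^{1-q/2}$.

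The variable $\varphi_l\cdot V'$ is a sum of independent centered terms which are bounded by $C$ and have total variance at most one. Hence $\mathbf Ee^{|\varphi_l\cdot V'|}\le C$, and the Cauchy–Schwarz inequality gives $\mathbf Ee^{|\xi_l'|/2}\le C$.

Put $T=4\log n$. Distinguishing whether or not $|\xi_l|\le2T$, we get
$$\xi_l^2\le2T|\xi_l|+4(\xi_l'')^2+4(\xi_l')^2\mathbf 1\{|\xi_l'|>T\}.$$
The last term has expectation at most $Ce^{-T/4}=C/n$. Summing over the at most $Cn/\bar b$ top vectors yields
$$\frac1n\sum_{\text{top}}\mathbf E\xi_l^2\le C\sum_{\text{top}}\pi_l\mathbf E|\xi_l|+C\bar b^{-q/2}+\frac Cn .$$
Now use (14) and $\bar b^{-q/2}\le\lambda^{q/(2\gamma+1)}\le\lambda^\theta$. □

### 4.4 Proofs of Theorems 1 and 2

Put $s=w\sigma$. By Lemma 1 c) there is $C_*=C_*(p,d)\ge1$ such that every $(p,2L)$-smooth $h$ satisfies
$$\begin{aligned}\|h\|^2&\le C_*(\|h\|_w^2+D_n),\\ \|h\|_n^2&\le C_*(\|h\|_w^2+D_n+\lambda_n^2),\\ \|h\|_N^2&\le C_*(\|h\|_w^2+D_n+\lambda_N^2).\end{aligned} \tag{15}$$
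Let $S=32C_*s$ and $U\in\mathbb R^n$. If $\lambda_n\le s$, the second line of (15) gives
$$4w\langle U,h\rangle_n\le\frac{S^2}{8C_*}\Big(\langle U/\sigma,h/S\rangle_n-2\|h/S\|_n^2\Big)+\frac14\big(\|h\|_w^2+D_n+s\lambda_n\big). \tag{16}$$
Here $h/S$ is $(p,2L/S)$-smooth, and $2\lambda_n/S\le1$.

If $\lambda_n>s$, we use the Cauchy–Schwarz inequality and (15) instead:
$$4w\langle U,h\rangle_n\le C\big(w^2\|U\|_n^2+w\lambda_n\|U\|_n\big)+\frac14\big(\|h\|_w^2+D_n\big). \tag{17}$$
In this case the first term has expectation at most $Cs\lambda_n\le CR_n$ whenever $\mathbf E\|U\|_n^2\le4\sigma^2$.

**Proof of Theorem 1.** Fix $g\in\mathcal F_n$ and let $h=\bar m_n-g$. Comparing the criterion (2) at $\bar m_n$ and at $g$ gives
$$\|\bar m_n-m\|_w^2\le\|g-m\|_w^2+2w\langle W,h\rangle_n+2(1-w)\Delta\|h\|_N .$$
Consequently
$$\|h\|_w^2\le4\|g-m\|_w^2+4w\langle W,h\rangle_n+4(1-w)\Delta\|h\|_N. \tag{18}$$
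By (15), the last term is at most
$$\frac14\|h\|_w^2+C\big((1-w)^2\Delta^2+(1-w)\Delta\lambda_N+D_n\big).$$

If $\lambda_n>s$, bound the middle term of (18) by (17) with $U=W$.

If $\lambda_n\le s$, use (16). Let $\mathcal H=\{(f-g)/S:f\in\mathcal F_n\}$ and
$$Z=\sup_{h'\in\mathcal H}\{\langle W/\sigma,h'\rangle_n-2\|h'\|_n^2\}.$$
Set $c_1=96\cdot32\,KC_*$. By a change of variables, (6) implies the hypothesis of Lemma 3 with $\delta_0=\delta_n/S^2$ and with $32C_*a$ in place of $a$. Lemmas 2 and 3 give
$$\mathbf E(S^2Z-\delta_n)_+\le CS^2\Big((2\lambda_n/S)^\theta+\frac1n\Big)\le CR_n,$$
where from now on $C$ may depend on $a$.

In both cases we can move $\frac12\|h\|_w^2$ to the left side of (18). We obtain
$$\|h\|_w^2\le C\big(\delta_n+\|g-m\|_w^2+(1-w)^2\Delta^2+(1-w)\Delta\lambda_N+D_n\big)+T$$
with a random variable $T\ge0$ satisfying $\mathbf ET\le CR_n$. Finally, by (15),
$$\|\bar m_n-m\|^2\le C_*\big(2\|h\|_w^2+2\|g-m\|_w^2+D_n\big).$$
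This proves (7) with $\|g-m\|_w^2$ in place of $A_n$. Let $\|g-m\|_w^2$ decrease to $A_n$. □

**Proof of Theorem 2.** Let $h=\bar m_n-\tilde m_n$ and $U=W-\tilde W$. Since $\mathcal F_n$ is convex, we may add the first order conditions of the two minimization problems. This gives $\|h\|_w^2\le w\langle U,h\rangle_n$.

If $\lambda_n>s$, take any coupling and apply (17). If $\lambda_n\le s$, take the coupling of Lemma 5 for the errors $W/\sigma$ and the smoothness constant $2L/S$, and apply (16). Neither coupling depends on $\mathcal F_n$. In both cases
$$\mathbf E\|h\|_w^2\le C(p,d,\kappa)\,(R_n\log^3n+D_n),$$
and (15) yields (8). □

### 4.5 Proof of Theorem 3

In both parts the criterion (2) equals $\|f\|_n^2-2w\langle W,f\rangle_n$, up to a term which does not depend on $f$.

**a)** Dividing all functions by $w\sigma$ and the errors by $\sigma$, we may assume $w=\sigma=1$ and $\lambda=\lambda_n$. Fix an integer $H\ge16\cdot9^d$ with
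$$3^d\log(16eH)/H\le1/(64M^4). \tag{19}$$
Let $\mu=\lfloor\lambda^{-2/(2p+d)}\rfloor$ if $q\le2\gamma+1$, and $\mu=1$ otherwise. In both cases $b=\mu^d$ satisfies
$$\lambda b^{\gamma+1/2}\le1,\qquad b^{-q/2}\ge\lambda^\theta,\qquad\lambda b^{(2\gamma+1-q)/2}\ge c\lambda^\theta. \tag{20}$$
With a small constant $c_0=c_0(p,d)\le1$, define
$$t=\sqrt{Hb},\qquad\ell=\Big\lfloor\frac n{8\cdot6^dt^q}\Big\rfloor,\qquad\eta=c_0\lambda b^\gamma,\qquad\rho^2=\frac{\ell t\eta}{4n},\qquad\delta_n=\frac{\rho^2}M,$$
where $\rho\ge0$. By (20), once $n\lambda^\theta$ is large, both $\ell$ and $n\rho^2$ are at least $c(p,d,q,M)\,n\lambda^\theta$. So for small $c_4$ we have
$$\ell\ge8,\qquad n\rho^2\ge4M^3,\qquad\delta_n\ge c_4\lambda^\theta .$$

*The errors.* Group the cells into cubic blocks of $(3\mu)^d$ cells. Since $n\ge6^db$, there are at least $n/(6^db)\ge8H\ell$ blocks with disjoint interiors. Select $8H\ell$ of them, and call the central $b$ cells of a block its *core*.

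At the design points of these cores let $W_i$ equal $t$ and $-t$ with probability $1/(2t^2)$ each, and zero otherwise. Put $W_i=0$ at all other points. Then $\mathbf EW_i^2\le1$ and $\sum_i\mathbf E|W_i|^q=8\ell t^q\le n$, so (5) holds.

*The functions.* Fix an infinitely differentiable $\phi:\mathbb R^d\to[0,1]$ with support in $(0,1)^d$ which equals one on $[1/3,2/3]^d$. Let $\phi_B$ be its rescaled copy on the block $B$. For a set $\mathcal B$ of $\ell$ selected blocks put $f_{\mathcal B}=\eta\sum_{B\in\mathcal B}\phi_B$. For small $c_0$ these functions are $(p,L)$-smooth.

Let $\mathcal F_n$ consist of $0$ and all functions $\rho+f_{\mathcal B}$. Then
$$\log\#\mathcal F_n\le\Lambda:=\ell\log(16eH),\qquad\|f_{\mathcal B}\|_n^2\le\omega^2:=3^d\ell b\eta^2/n .$$
By (20) and the choice of $H$, we have $\omega^2/\rho^2=4\cdot3^d\eta\sqrt{b/H}\le1$.

*The entropy.* Two balls of any radius larger than $\omega$ cover $\mathcal F_n$. Hence $J(0,\delta)\le\omega\sqrt\Lambda+\sqrt\delta$. By (19),
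$$\omega\sqrt{\Lambda/n}=4\rho^2\sqrt{3^d\log(16eH)/H}\le\delta_n/(2M).$$
Together with $n\delta_n\ge4M^2$ this gives $MJ(0,\delta)\le\sqrt n\,\delta$ for all $\delta\ge\delta_n$.

*The estimate.* Call a selected block *good* if exactly one error of its core is nonzero and this error equals $t$. These events are independent, and each has probability
$$\frac b{2t^2}(1-t^{-2})^{b-1}\ge\frac1{4H}.$$
By Chebyshev's inequality, there are fewer than $\ell$ good blocks with probability at most $2/\ell\le1/4$. Likewise $|\langle W,1\rangle_n|>\rho$ has probability at most $1/(n\rho^2)\le1/4$.

Outside these two events, let $\mathcal B$ consist of $\ell$ good blocks and put $f=\rho+f_{\mathcal B}$. Then $\|f\|_n^2\le4\rho^2$, whereas
$$2\langle W,f\rangle_n\ge2\ell t\eta/n-2\rho^2=6\rho^2 .$$
So $0$ does not minimize the criterion. Hence $\bar m_n\ge\rho$ everywhere, and $\|\bar m_n\|^2\ge\rho^2=M\delta_n$.

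**b)** Choose $q<q'<q''<3$. Let the errors be symmetric with $\mathbf P\{|W_i|>z\}=z^{-q'}$ for $z\ge1$. Put
$$t=n^{1/q''},\qquad\eta=\tfrac12\sqrt{t/n},\qquad f_i(x)=(\eta-|x-x_i|)_+,$$
and let $\mathcal F_n=\{0,\pm f_1,\dots,\pm f_n\}$. For large $n$ we have $\|f_i\|_n^2\le3\eta^3$ and $\|f_i\|^2\ge\eta^3/3$.

With probability tending to one, $\max_i|W_i|\ge t$. Condition on the absolute values of the errors, and let $i$ attain the maximum. By symmetry, $W_i\sum_{j\ne i}W_jf_i(x_j)\ge0$ with conditional probability at least $1/2$. On these events $|\langle W,f_i\rangle_n|\ge t\eta/n=4\eta^3$, so $0$ does not minimize the criterion. Therefore
$$\|\bar m_n\|^2\ge\frac{\eta^3}3=\frac1{24}\,n^{-\frac32(1-1/q'')}.$$
The assertion follows because $\frac32(1-1/q'')<1$. □

## References

[1] Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, **24**, pp. 246–262.

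[2] Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probability Theory and Related Fields*, **84**, pp. 297–322.

[3] Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, **178**, pp. 827–860.

[4] Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

[5] Furer, D. and Kohler, M. (2015). Smoothing spline regression estimation based on real and artificial data. *Metrika*, **78**, pp. 711–746.

[6] Furer, D., Kohler, M. and Krzyżak, A. (2012). Fixed design regression estimation based on real and artificial data. Preprint, Technische Universität Darmstadt.

[7] Grama, I. and Nussbaum, M. (2002). A functional Hungarian construction for sums of independent random variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **38**, pp. 923–957.

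[8] Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics*, **47**, pp. 2286–2319.

[9] Jain, A., Montanari, A. and Sasoglu, E. (2024). Scaling laws for learning with real and surrogate data. arXiv:2402.04376.

[10] Kohler, M. and Krzyżak, A. (2017). Improving a surrogate model in uncertainty quantification by real data. Preprint, Technische Universität Darmstadt.

[11] Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **34**, pp. 33–58.

[12] Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Annals of Statistics*, **50**, pp. 277–302.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

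[14] Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

[15] Major, P. (1976). The approximation of partial sums of independent RV's. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **35**, pp. 213–220.

[16] van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

[17] Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

## Appendix: Proof of Lemma 4

Equip $\mathbb R^n$ with the norm $|x|_\pi=\sum_l\pi_l|\varphi_l\cdot x|$. By the Kantorovich–Rubinstein theorem, the minimum of $\mathbf E|V-G|_\pi$ over all couplings is attained. It equals the supremum of $|\mathbf EF(V)-\mathbf EF(G)|$ over the functions $F$ which are 1-Lipschitz for this norm. By mollification we may assume that $F$ is smooth and that its derivatives of each positive order are bounded. The functions $f_l=\varphi_l\cdot\nabla F$ satisfy $|f_l|\le\pi_l$.

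*Step 1: interpolation.* Let $G$ be independent of $V$. For $1\le t\le n$ put
$$\alpha_l(t)=(1-t/b_l)_+,\qquad\beta_l(t)=\sqrt{1-\alpha_l(t)^2}.$$
Let $S_t$ and $T_t$ be the symmetric matrices with eigenvectors $\varphi_l$ and eigenvalues $\alpha_l(t)$ and $\beta_l(t)$, respectively. Set $X_t=S_tV+T_tG$.

Then $X_n=G$, and $\mathbf E(\varphi_l\cdot(X_1-V))^2=2(1-\alpha_l(1))=2/b_l$. Since $q\le3$,
$$|\mathbf EF(X_1)-\mathbf EF(V)|\le\sqrt2\sum_l\pi_lb_l^{1-q/2}. \tag{21}$$

The function $t\mapsto\mathbf EF(X_t)$ is continuous and piecewise differentiable. For fixed $t$ let $\psi_l(y)=\mathbf Ef_l(S_ty+T_tG)$. Gaussian integration by parts and $\beta_l\beta_l'=-\alpha_l\alpha_l'$ give
$$\beta_l'\,\mathbf E\{f_l(X_t)\,\varphi_l\cdot G\}=-\alpha_l\alpha_l'\,\mathbf E\{\varphi_l\cdot\nabla f_l(X_t)\}=-\alpha_l'\,\mathbf E\{\varphi_l\cdot\nabla\psi_l(V)\}.$$
Therefore
$$\frac d{dt}\mathbf EF(X_t)=\sum_l\alpha_l'(t)\sum_i\varphi_{l,i}\,\mathbf E\{V_i\psi_l(V)-\partial_i\psi_l(V)\}. \tag{22}$$

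*Step 2: derivatives of $\psi_l$.* Adding $u$ to the $i$-th coordinate of $y$ has the same effect as shifting $G$ by $uz_i$, where $z_i=T_t^{-1}S_te_i$. Since $\alpha_l^2/(1-\alpha_l^2)\le b_l/t$,
$$z_i\cdot z_i=\sum_l\frac{\alpha_l^2}{1-\alpha_l^2}\varphi_{l,i}^2\le\frac{M\log n}t=:r^2 .$$
Differentiating the normal density gives
$$|\partial_i\psi_l|\le\pi_l\,\mathbf E|z_i\cdot G|\le\pi_lr,\qquad|\partial_i^2\psi_l|\le\pi_l\,\mathbf E|(z_i\cdot G)^2-z_i\cdot z_i|\le2\pi_lr^2 .$$

*Step 3: the terms of (22).* Fix all coordinates of $V$ except the $i$-th, and write $\chi(u)$ for $\psi_l$ as a function of that coordinate. By Step 2,
$$|\chi'(u)-\chi'(0)|\le2\pi_lr\min\{1,r|u|\}\le2\pi_lr^{q-1}|u|^{q-2}.$$
As $V_i$ has mean zero and variance one,
$$\mathbf E\{V_i\chi(V_i)-\chi'(V_i)\}=\mathbf E\big\{V_i\big(\chi(V_i)-\chi(0)-V_i\chi'(0)\big)\big\}-\mathbf E\{\chi'(V_i)-\chi'(0)\}.$$
The absolute value of this expression is at most $2(M+1)\pi_lr^{q-1}$.

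*Step 4: integration.* We have $|\alpha_l'(t)|=b_l^{-1}\mathbf 1\{t<b_l\}$, $\sum_i|\varphi_{l,i}|\le M\sqrt{b_l}$ and $(q-1)/2\le1$. Integrating (22) thus yields
$$|\mathbf EF(G)-\mathbf EF(X_1)|\le C(M)\log n\sum_l\pi_lb_l^{-1/2}\int_1^{b_l}t^{(1-q)/2}dt .$$
The last integral is at most $b_l^{(3-q)/2}\log n$. Together with (21) this proves the lemma. □
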